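# THE NUMBER OF THRESHOLD UNITS NEEDED TO RECOGNIZE CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Introduction.** Convexity is the first example in Minsky and Papert's study of perceptrons [1]. Their machine has one partial predicate for each pair of points of the retina $R$, so about $|R|^2$ in all. We ask how few elements can do the same work if each is a linear threshold function and they may be composed freely.

Let $R=\{0,\dots,n-1\}^2$. A figure $X\subset R$ is *closed* if it contains every lattice point of its convex hull. It is *convex* if it is closed, nonempty, and connected through horizontal and vertical neighbors. A *net* is a feed-forward circuit of threshold units with arbitrary real weights, each of which may see all of $R$. It must be correct on all $2^{|R|}$ figures. Our main result is that, for absolute constants $c,C>0$,

*the smallest net that recognizes convexity has between $c|R|^{1/3}/\log|R|$ and $|R|^{1/3}(\log|R|)^C$ units.*

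Thus a large retina needs far fewer units than it has rows. We also bound the size of more restricted machines. Constant factors are omitted in the following table.

| Machine | Number of elements | Section |
|---|---|---|
| perceptron of bounded order | at least $n^4$ | II |
| Gamba machine (depth 2) | at most $n^2\log n$ | III |
| net of depth 4 | at most $n\log n$ | IV |
| net of any depth | at least $n^{2/3}/\log n$ | V |
| net of unrestricted depth | at most $n^{2/3}(\log n)^C$ | VI, VII |

**Motivation and Earlier Work.**

(a) *Gamba machines.* In §VIII of [1] the authors doubt that a Gamba machine can recognize convexity with significantly fewer elements than the order-3 perceptron. They do not say how midpoints are rounded to the grid, and we use the definition that has since become standard (see [3]). For this definition the first two rows of the table show that the saving is nearly quadratic.

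(b) *Exact recognition from few measurements.* A serial algorithm can construct the hull and count its lattice points [4]. A convex lattice polygon in $R$ has only $O(n^{2/3})$ vertices, as in Jarník [5], which suggests the exponent. But a net cannot simply follow the boundary, because its weights are fixed before it sees the figure. It must also notice one wrong point anywhere. We know of no earlier net for convexity with fewer units than points.

(c) *Mathematical sources.* Stratification comes from [2, Chapter 7], and the use of communication bounds for threshold circuits from [6]. The principle that moments determine a set cut out by a polynomial is Chow's [8]. We combine it with the treatment of conjunctions by Beigel, Reingold and Spielman [9], which rests on Newman's rational approximation [10]. The lemma of §IV is a one-sided form of the balance property of Sturmian words [16]. The Reading Lemma of §VII is Reed–Solomon erasure decoding.

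## I. Threshold nets

We use the following conventions.

(i) $\ulcorner A\urcorner$ is 1 if $A$ is true and 0 otherwise. A point $p$ of $R$ also stands for the variable $\ulcorner p\in X\urcorner$.

(ii) A net is a sequence of *units* $\ulcorner\ell>0\urcorner$, where $\ell$ is an affine form in the points and the earlier units. The last unit is the output. The *depth* is the number of units in a longest chain. A *Gamba machine* is a net of depth 2 whose output sees only the other units. Every AND, OR or NOT gate is a unit.

(iii) Constants are absolute and $n$ is large. A quantity is *small* if it is at most $(\log n)^{O(1)}$.

**Stratification Lemma.** *Let $\ell_1,\dots,\ell_r$ be integer-valued affine forms in the points and in units already built. The predicate "some $\ell_j$ is nonzero, and the first such is positive" is a single unit.*

**Proof.** It equals $\ulcorner\sum_j\Lambda^{-j}\ell_j>0\urcorner$ for large $\Lambda$. Q.E.D.

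**Corollary.** *Fix an ordering $p_1,p_2,\dots$ of a set $A\subset R$ and an integer function $g$ on $A$ with $|g|<2^b$. Let $G(X)$ be the value of $g$ at the first point of $X\cap A$, or 0 if there is none. Then $2b$ units, seeing only $R$, give the binary digits of the positive and negative parts of $G$. In particular $G$ is a linear combination of these units.*

**Proof.** For each digit, take $\ell_j=p_j$ if that digit is 1 at $p_j$, and $\ell_j=-p_j$ otherwise. Q.E.D.

**Digit Lemma** (cf. [17]). *If an affine form $\ell$ has integer values in $[0,2^b)$, then $b$ units compute its binary digits.*

**Proof.** Compute $e_j=\ulcorner\ell-\sum_{i>j}2^ie_i>2^j-1\urcorner$ for $j=b-1,\dots,0$. Q.E.D.

Forms with negative values are handled by adding a constant.

## II. The order-limited perceptron

We first check that the $|R|^2$ predicates used in [1] cannot be avoided at bounded order.

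**Theorem.** *If convexity is a linear threshold function of predicates each depending on at most $k$ points, then there are at least $c|R|^2/k^2$ of these predicates.*

**Proof.** Choose a primitive vector $v=(a,b)$ with $n/20<a\le n/10$ and $0<b<a$. Choose a point $p=(x,y)$ with $0\le x<n/20$ and $n/10\le y\le n/2$. There are $\Omega(n^4)$ choices. They give distinct lines $p+\mathbb Rv$, since $p$ is the only lattice point of its line with abscissa in $[0,n/20)$.

Consider the figures consisting of all points of $R$ strictly below this line, together with some of $p,p+v,p+2v,p+3v$. They are connected, since they contain the bottom row and every column is an interval starting there. The choices 1100 and 0011 give convex figures, while 1010 and 0101 do not.

Suppose no predicate depends on two of the four points. Then the weighted sum is affine in these four variables. Its values at the first two choices have the same total as its values at the last two, which is impossible. So each line contains two points of some predicate's support, and one predicate serves at most $\binom k2$ lines. Q.E.D.

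## III. The Gamba machine

**Theorem.** *A Gamba machine with $O(|R|\log|R|)$ units recognizes convexity.*

**Proof.** Let $v$ range over the primitive integer vectors whose coordinates are less than $n$ in absolute value. For each, choose an integer vector $v^*$ of length $O(n)$ with $\det(v,v^*)=1$. Write
$$p=s_v(p)\,v+t_v(p)\,v^*,\qquad g_v(p)=s_v(p)\,(1-t_v(p)),$$
so that $t_v(p)=\det(v,p)$.

Let $X$ be nonempty, with hull $P$. Among the points of $X$ that minimize $t_v$, let $a_v$ and $b_v$ have the least and greatest $s_v$. Then $b_v-a_v=k_vv$ with $k_v\ge0$. The segments $a_vb_v$ with $k_v>0$ are the edges of $P$, directed counterclockwise. So the boundary has $\sum k_v$ lattice points, and twice the area is
$$\sum_v\det(a_v,b_v)=-\sum_v k_v\,t_v(a_v).$$
Pick's formula gives
$$|P\cap\mathbb Z^2|=1+\tfrac12\sum_v\bigl(g_v(b_v)-g_v(a_v)\bigr).\tag{1}$$
This also holds when $P$ is a point. It holds when $P$ is a segment of $k$ steps, since then $v$ and $-v$ together contribute $2k$ to the sum.

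Each of $a_v,b_v$ is the first point of $X$ in a fixed ordering of $R$, and $|g_v|=O(n^4)$. By the Corollary, the right side of (1) is an affine form in $O(n^2\log n)$ units. Subtract $|X|$, using one more unit per point, and call the result $\delta(X)$. It is a nonnegative integer, equal to 1 on the empty figure. It vanishes exactly on the nonempty closed figures.

For connectedness we use the Euler number $\chi=|X|-E+F$, where $E$ counts adjacent pairs in $X$ and $F$ counts full $2\times2$ blocks. This is a linear combination of $O(|R|)$ units, and $|\chi|\le2|R|$. If $X$ is closed, every lattice point inside a cycle of its adjacency graph belongs to $X$. The bounded faces are then the $F$ unit squares, so $\chi$ is the number of components. Therefore
$$X\text{ is convex}\iff 4|R|\,\delta(X)+\chi(X)<2.\qquad\text{Q.E.D.}$$

## IV. Nets of depth four

Two more layers bring the number of units well below the number of points.

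Let $h$ be an integer function on an interval of integers, and put $\Delta_q(x)=h(x+q)-h(x)$. A *dent* is a triple $(x,q,t)$, with $q,t\ge1$, such that
$$\Delta_q(x+t)\ge\Delta_q(x)+2.$$
This condition is symmetric in $q$ and $t$.

**Lemma.** *Let $f$ be the least concave function with $f\ge h$. Then $h=\lfloor f\rfloor$ if and only if $h$ has no dent.*

**Proof.** If $h=\lfloor f\rfloor$, then $\Delta_q(x)$ differs by less than 1 from the nonincreasing function $f(x+q)-f(x)$. So there is no dent.

Conversely, suppose there is no dent, and let $a<z<b$. Put
$$s=z-a,\quad t=b-z,\quad \alpha=h(z)-h(a)+1,\quad \beta=h(b)-h(z)-1.$$
Within $[a,b]$, any $s$ consecutive increments of $h$ sum to at most $\alpha$, and any $t$ consecutive increments sum to at least $\beta$. All $s+t$ increments sum to $\alpha+\beta$.

Arrange the increments in a ring. An arc of length $s$ that crosses the join is the complement of an ordinary arc of length $t$. So every arc of length $s$ has sum at most $\alpha$, and the first has sum $\alpha-1$. Averaging gives $s(\alpha+\beta)/(s+t)<\alpha$. Thus the chord from $a$ to $b$ passes below $(z,h(z)+1)$. Since $f$ is the maximum of the chords, $f(z)<h(z)+1$. Q.E.D.

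**Theorem.** *A net of depth 4 with $O(|R|^{1/2}\log|R|)$ units recognizes convexity.*

**Proof.** At depth 1 we compute, for each column $x$, the bit $\nu(x)$ saying that it is occupied. We also compute the digits of its highest and lowest ordinates $u(x),l(x)$, taken as 0 in an empty column. By the lemma, $X$ is convex exactly when:

1. the occupied columns form a nonempty interval;
2. $|X|\ge\sum_x(u(x)-l(x)+\nu(x))$, so that no column has a gap;
3. the intervals $[l,u]$ of adjacent occupied columns meet;
4. neither $u$ nor $-l$ has a dent on the occupied interval.

We build alarms of depth at most 3, and the output says that none fires. For (1), compute the units $\ulcorner\nu(x)>\nu(x-1)\urcorner$, with $\nu(-1)=0$, and raise an alarm if their sum is below or above 1. Failures of (2) and (3), and dents with $q=t=1$, are detected by $O(n)$ units of depth 2. In these units a test is restricted to occupied columns by placing the relevant forms $\nu(x)-1$ first in the Stratification Lemma.

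For the other dents of $h=u$ or $h=-l$, we may assume (1). For a pair $(q,z)$ build two stratified units. Both lists begin with $\nu(z)-1$ and $\nu(z+q)-1$. They continue, respectively, with
$$\nu(y+q)-1,\quad\Delta_q(y)-\Delta_q(z)\qquad(y=z+1,z+2,\dots),$$
$$\nu(y)-1,\quad\Delta_q(z)-\Delta_q(y)\qquad(y=z-1,z-2,\dots).$$
Their conjunction is an alarm. It fires when, within the occupied interval, the nearest different value of $\Delta_q$ to the right of $z$ is larger and the nearest to the left is smaller. This implies a dent.

Conversely, take a dent with $q+t$ minimal and $q\le t$, and suppose $t\ge2$. Minimality gives $\Delta_q(x+j)=\Delta_q(x)+1$ for $0<j<t$. So the alarm $(q,z)$ fires for all $t-1$ values $z=x+j$, and one of these is a multiple of $\max(1,q-1)$. It suffices to build the alarms for such multiples, and there are $O(n\log n)$ of them. Q.E.D.

## V. A lower bound for all nets

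We use two results on randomized two-party communication.

- Deciding whether two subsets of an $m$-element set are disjoint, with error at most $1/3$, requires $\Omega(m)$ bits [7].
- A threshold function of $m$ Boolean variables, however they are divided between the parties, can be evaluated with error $\varepsilon$ using $O(\log m+\log(1/\varepsilon))$ bits [6].

**Theorem.** *Every net that recognizes convexity has at least $c|R|^{1/3}/\log|R|$ units.*

**Proof.** Take the vectors $4v$, for all primitive $v$ with coordinates at most $r$ in absolute value. Placed end to end in order of direction, they form a convex lattice polygon $P$ with $m=\Theta(r^2)$ edges and diameter $O(r^3)$. For suitable $r=\Theta(n^{1/3})$ it fits in $R$.

Number the lattice points of each edge $0,1,2,3,4$. Let $X$ contain all lattice points interior to $P$. On each edge, one party decides whether point 1 belongs to $X$, and the other decides for point 3. No other points belong to $X$.

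If both are present on some edge, their midpoint is missing. Otherwise the hull of $X$ meets each edge only in the chosen point, if any, and $X$ is closed.

Moreover $X$ is connected. The polygon is symmetric about the horizontal and vertical lines through its center, which is a lattice point. From a point of $X$ lying neither on the vertical axis nor on a horizontal edge, take a horizontal step toward that axis. From any other noncentral point take a vertical step toward the horizontal axis. Each step ends at an interior lattice point nearer the center.

Thus $X$ is convex exactly when the two parties choose disjoint sets of edges. Given a net with $s\le m$ units, they evaluate the units in order, each with error $1/(3s)$. Once the earlier outputs are known, the next unit is a threshold function of their $2m$ bits. Hence $s\cdot O(\log m)\ge\Omega(m)$. Q.E.D.

## VI. Recovering a simple figure from its moments

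The upper bound will divide $R$ into tiles of side about $n^{1/3}$. We cannot afford to read a tile column by column. This section shows how to recover straight pieces of boundary from a small amount of data.

We use three published facts.

**(F1)** In fixed dimension, the sum of a monomial of degree $d$ over the lattice points of a rational polytope is computable in time polynomial in $d$ and in the length of the defining inequalities [11, 12].

**(F2)** The vertices of the hull of the lattice points of a rational polygon are computable in polynomial time [13].

**(F3)** A computation of $t$ steps on a multitape Turing machine can be performed by a Boolean circuit with $O(t\log t)$ gates [14].

Let $T\le n$ be a power of two, $T\ge2$. The *tile* is $\{0,\dots,T-1\}^2$. The *moments* of a subset $Z$ are the sums $\sum_{(x,y)\in Z}x^ay^b$ with $a+b\le d$, where $d$ is a sufficiently large constant multiple of $\log n$. A *template* is a subset of the tile specified by at most four linear inequalities with integer coefficients of absolute value at most $T^8$.

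**Lemma 1.** *If an arbitrary subset $Z$ of the tile has the same moments as a template $Z'$, then $Z=Z'$.*

**Proof.** Write the inequalities as $\ell_i\ge0$ and put $z_i=6\ell_i+3$. Choose $r=O(\log n)$ with $|z_i|\le2^r$ on the tile, and let
$$N(z)=\prod_{j=0}^r(z+2^j)^2.$$
Since $z_i$ is a multiple of 3, $N(\pm z_i)>0$. For $1\le z\le2^r$ we have $|2^j-z|\le2^j+z$ for every $j$, and the ratio is below $1/3$ when $z\le2^j<2z$. So $N(-z_i)/N(z_i)$ is below $1/9$ if $\ell_i\ge0$, and above 9 otherwise. The polynomial
$$G=\prod_iN(z_i)\cdot\Bigl(1-\sum_i\frac{N(-z_i)}{N(z_i)}\Bigr)$$
has degree at most $8(r+1)\le d$. It is positive on $Z'$ and negative on the rest of the tile. Hence $Z'$ is the only subset maximizing $\sum_ZG$, and this sum depends only on the moments. Q.E.D.

Let $I$ be an interval of columns. A *half-plane over $I$* is the set of tile points in these columns that lie on or below a nonvertical line, or the set of those on or above it.

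**Lemma 2.** *Given $I$, the orientation, and the numbers $|H|$ and $\sum_Hx$ for a half-plane $H$ over $I$, one can find a template for $H$ in small time.*

**Proof.** By reflection, suppose $H$ lies below its line. For all $\sigma$ in some open interval, $H$ is an initial segment of the points over $I$ ordered by $y-\sigma x$. This ordering changes only at fractions of absolute value and denominator less than $T$, and these are more than $T^{-2}$ apart. So it suffices to consider odd multiples $\sigma$ of $1/(4T^2)$ in $[-T,T]$. For these there are no ties.

Let $A_\sigma$ consist of the first $|H|$ points. Binary search on the intercept, using (F1), finds a template for $A_\sigma$.

If $\sigma<\sigma'$ and $A_\sigma\ne A_{\sigma'}$, each set is the unique minimizer of its own sum among sets of this size. Adding the two resulting inequalities gives $\sum_{A_\sigma}x<\sum_{A_{\sigma'}}x$. A second binary search, on $\sigma$, therefore finds $H$. Q.E.D.

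In a thin figure, both boundaries pass through the same tile. A *band over $I$* is the set of lattice points with $x\in I$ and $l(x)\le y\le u(x)$, where $l,u$ are affine and, throughout $I$,
$$-\tfrac12\le l,\qquad u\le T-\tfrac12,\qquad w\le u-l\le2w$$
for some $w\ge1/(2n)$.

**Lemma 3.** *Given $I$ and the moments of a band $Y$ over $I$, one can list in small time a small number of templates, one of which is $Y$.*

**Proof.** We may assume $Y$ is nonempty. We first locate the middle line $\mu=(l+u)/2$ approximately. Let $(\bar x,\bar y)$ be the centroid of $Y$, let $k=\log_2T$, and put
$$\rho=\Bigl(\sum_Y(x-\bar x)^{2k}\Bigr)^{1/2k}.$$
If $\rho=0$, then $Y$ is a vertical segment, determined by its size and centroid. Otherwise choose a power of two $D$, possibly less than 1, with $\rho\le D<2\rho$. Then $Y$ lies over $J=I\cap[\bar x-D,\bar x+D]$. Compute
$$\sigma=\rho^{-2k}\sum_Y(x-\bar x)^{2k-1}(y-\bar y).$$

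Let $\sigma_0$ be the slope of $\mu$. We have $|y-\mu(x)|\le w$ on $Y$ and at its centroid, so $|y-\bar y-\sigma_0(x-\bar x)|\le2w$ on $Y$. Hölder's inequality and $|Y|^{1/2k}\le2$ give
$$|\sigma-\sigma_0|\le2w\rho^{-2k}\sum_Y|x-\bar x|^{2k-1}\le4w/\rho\le8w/D.$$
Therefore
$$\mu(x)=\bar y+\sigma(x-\bar x)+\alpha+\beta\,\frac{x-\bar x}{D},\qquad|\alpha|\le w,\quad|\beta|\le8w.$$

Guess a power of two $\varepsilon$ with $w/8<\varepsilon\le w/4$, and guess the multiples of $\varepsilon$ nearest to $\alpha$ and $\beta$. There are $O(\log n)$ possibilities, and we try them all. The correct guess gives an affine function $\mu'$ within $\varepsilon$ of $\mu$ on $J$. Put $\tau=(y-\mu'(x))/\varepsilon$. Then $|\tau|\le9$ on $Y$, and over $J$ the zone $|\tau|<1$ lies between $l$ and $u$. Its lattice points form a known subset $Y_0$ of $Y$. The rest of $Y$ consists of $Y_+$, where $\tau\ge1$, and $Y_-$, where $\tau\le-1$.

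We now separate these two parts. Let $S(\tau)$ be the probability of a majority of heads in $r$ tosses of a coin that shows heads with probability $(1+\tau/9)/2$. This is a polynomial of degree at most $r$. By Hoeffding's inequality, for some $r=O(\log n)$ it is within $1/(3T^3)$ of 1 on $[1,9]$ and of 0 on $[-9,-1]$. Consequently $|Y_+|$ and $\sum_{Y_+}x$ are the integers nearest to
$$\sum_{Y\setminus Y_0}S(\tau)\qquad\text{and}\qquad\sum_{Y\setminus Y_0}x\,S(\tau).$$
Both sums are computable from the moments of $Y$ and from (F1).

Adjoin to $Y_+$ all tile points over $J$ with $\tau<1$. The result is the half-plane $y\le u(x)$ over $J$, which Lemma 2 recovers. The half-plane $y\ge l(x)$ is recovered in the same way from $Y_-$. Their intersection is a template for $Y$. Q.E.D.

**Corollary (The Decoder).** *There is a procedure that, given $I$ and the moments of an arbitrary set $Z$ of tile points over $I$, runs in small time and either fails or returns a template equal to $Z$. It does not fail if $Z$ is empty, a vertical segment, a half-plane over $I$, or a band over $I$.*

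**Proof.** Generate candidates for each of these cases, abandoning any attempt that exceeds its time bound or produces no template. Compute the moments of each candidate by (F1), and return one only if they agree with the given moments. Lemma 1 shows that it is correct. Q.E.D.

## VII. A net of nearly minimal size

The next lemma lets fixed weights read a variable selection of places.

**Reading Lemma.** *Let $y_1,\dots,y_M$ be fixed integer linear forms in the points, with $M\le n^2$, whose values have a small number of digits. Let $m\le n^2$. Suppose earlier units supply a list of at most $m$ distinct indices, outside which $y_i(X)=0$. Then $m(\log n)^{O(1)}$ further units compute the listed values.*

**Proof.** Fix a prime $\pi$, with a small number of digits, exceeding $M+m$ and every possible $2|y_i|$. Use the Digit Lemma to compute
$$S_k=\sum_{i=1}^M(i^k\bmod\pi)\,y_i\qquad(0\le k<m).$$
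These forms do not depend on the list.

Pad the list to length $m$ with dummy indices above $M$, of value zero. Over $\mathbb F_\pi$ put $A(z)=\prod(z-i)$, the product taken over the list. The polynomial part of $A(z)\sum_{k<m}S_kz^{-k-1}$ is
$$B(z)=\sum_i y_i\,\frac{A(z)}{z-i}.$$
Thus $y_i=B(i)/A'(i)$ in $\mathbb F_\pi$, and this determines the integer $y_i$. Fast multiplication and multipoint evaluation perform the calculation by a fixed sequence of $m(\log m)^{O(1)}$ field operations [15, Chapters 8–10]. Each operation takes a small number of gates. Q.E.D.

**Theorem.** *A net with $|R|^{1/3}(\log|R|)^{O(1)}$ units recognizes convexity.*

**Proof.** By adding white points we may assume $n$ is a power of two. Let $T$ be the power of two with $n^{1/3}\le T<2n^{1/3}$, and put $m=45n/T$. Then $T^2=O(m)$. Call a size or running time *affordable* if it is at most $m(\log n)^{O(1)}$. By (F3), an affordable Turing computation needs an affordable number of units.

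Compute $|X|$ by the Digit Lemma, and reject if it is zero. For every other figure, Steps 1–3 will either reject or produce an exact description of $X$. Step 4 shows that they never reject a closed figure.

*Step 1. Finding the mixed tiles.* A dyadic square of $R$ is *mixed* if it contains points both in and out of $X$. For $L=n,n/2,\dots,T$, we compute the list of mixed squares $B$ of side $L$, with the numbers $|X\cap B|$. We reject if a list has more than $m$ entries.

Suppose the list for side $L$ is known. Let $\omega$ be a fixed integer weight function on a square of side $L$, with a small number of digits, translated to each $B$. The form
$$y_B=L^2\sum_{X\cap B}\omega-|X\cap B|\sum_B\omega$$
vanishes whenever $B$ is not mixed. So the Reading Lemma yields $\sum_{X\cap B}\omega$ for all mixed $B$. Taking for $\omega$ the indicators of the four quarters gives the next list. We also record the quarters that are full, or $R$ itself if it is full.

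The squares of side $T$ are the tiles. For each mixed tile, in its own coordinates, we obtain in the same way the sums
$$\sum_{X\cap B}\lfloor x/2^j\rfloor^k\,x^ay^b\qquad(0\le j\le\log_2T,\quad0\le k<156,\quad a+b\le d).\tag{2}$$
Only a small number of weight functions is used, so this step is affordable.

*Step 2. The short directions.* Call a primitive vector *short* if its coordinates are at most $T$ in absolute value. For each of the $O(T^2)$ short vectors $v$, compute $\min_{q\in X}\det(v,q)$ by the Corollary of §I. The inequalities
$$\det(v,p)\ge\min_{q\in X}\det(v,q)-\tfrac12\tag{3}$$
define a polygon $K$ containing $X$ in its interior. It has $O(m)$ edges and perimeter at most $4n$.

Identify a tile with the real square $[-\frac12,T-\frac12]^2$, and put $K_B=K\cap B$. Let $r_B$ be the number of edges of $K$ that meet $B$. An edge of length $\lambda$ meets $O(1+\lambda/T)$ tiles, so $\sum_Br_B=O(m)$. We construct $K$, list the tiles along each edge, and sort by tile. This gives the polygons $K_B$ for all mixed tiles in affordable time. Each has $O(1+r_B)$ edges.

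*Step 3. Decoding a tile.* In a mixed tile $B$ we maintain at most 156 *open* dyadic intervals of columns, all of the same length $L$. The other columns are divided into *settled* intervals. Over each settled interval, $X\cap B$ is known to be the intersection of $K_B$ with a specified template. Initially the whole tile is open.

In (2), take $2^j=L$ and subtract the contributions of the settled intervals. For each $(a,b)$ this leaves the numbers
$$\sum_{I\text{ open}}i(I)^k\,M_{ab}(I)\qquad(0\le k<156).$$
Here $i(I)$ is the value of $\lfloor x/L\rfloor$ on $I$, and $M_{ab}(I)$ is the corresponding moment of the part $Z_I$ of $X\cap B$ over $I$. Solving these Vandermonde systems gives the moments of every open $Z_I$.

Let $U_I$ and $V_I$ be the sets of tile points over $I$ lying vertically above and below $K_B$. They are known sets, disjoint from $K_B$ and hence from $X$. Apply the Decoder to
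$$Z_I,\qquad Z_I\cup U_I,\qquad Z_I\cup V_I,\qquad Z_I\cup U_I\cup V_I.\tag{4}$$
If any call returns a template, its intersection with $K_B$ is exactly $Z_I$, and $I$ becomes settled. Otherwise replace $I$ by its two halves. Reject if this leaves more than 156 open intervals, or if an interval of length 1 remains unsettled.

Each sum over a known set in this step splits into $O(1+r_B)$ sums over polygons with boundedly many sides. These are computed by (F1), with $\lfloor x/L\rfloor$ represented by a third integer variable $z$ satisfying $Lz\le x\le Lz+L-1$. A tile therefore takes time $(1+r_B)(\log n)^{O(1)}$. Processing the tiles one after another takes affordable time.

*Step 4. A nonempty closed figure is not rejected.* Let $X$ be such a figure, with hull $P$. Each mixed square meets the boundary of $P$, whose length is at most $4n$. Cut the boundary into at most $5n/L$ arcs of length at most $L$. Each arc meets at most nine squares of side $L$, so there are at most $45n/L\le m$ mixed squares. Thus Step 1 does not reject.

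Call an edge of $P$ *long* if its primitive direction is not short. Such an edge is not vertical, and its length exceeds $T$. If it meets a tile $B$, it has length at least $T$ inside the concentric square of side $3T$. A convex subset of that square has perimeter at most $12T$. So at most 12 long edges meet $B$.

Let $B$ be mixed, and let $Q$ be the part of $K_B$ satisfying (3) for the directions of these long edges. The lattice points of $Q$ are exactly $X\cap B$. Indeed, join any lattice point of $B$ outside $P$ to a point of $X\cap B$. The segment meets an edge of $P$ whose inequality the outside point violates by at least 1. That edge either is short or is one of the chosen long edges. (If $P$ is a segment, count it as two opposite edges. Its ends are cut off by $K$, which also handles a single point.)

Mark the two extreme abscissas of $Q$. For each of the at most 12 added lines, also mark the extreme abscissas of its intersection with $Q$. There are at most 26 marks. Between consecutive marks, the top of $Q$ follows either the top of $K_B$ or a single added line, and likewise for the bottom.

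Suppose an open interval $I$ of length $L$ has no mark in $[\min I-L,\max I+L]$. If $Z_I$ is empty, $I$ is settled. Otherwise there are three cases.

(a) *Both boundaries follow $K_B$.* The last set in (4) consists of all tile points over $I$, and so is a half-plane over $I$.

(b) *Exactly one follows $K_B$.* The second or third set in (4) is a half-plane over $I$.

(c) *Both follow added lines.* Their vertical separation is affine and nonnegative on $[\min I-L,\max I+L]$. Hence it varies by a factor of at most 2 on $I$. In an occupied column it is at least $1/n$, because of the term $\frac12$ in (3). So $Z_I$ is a band over $I$.

In each case the Decoder succeeds. Each mark obstructs at most three intervals, so at most 78 remain unsettled, and they have at most 156 halves. At length 1, every $Z_I$ is empty or a vertical segment. Thus Step 3 does not reject.

*Step 5. The decision.* If no rejection has occurred, we have expressed $X$ as the lattice points of an affordable number of rational polygons with boundedly many sides. These are the recorded full squares and the settled pieces, cut at the vertices of $K_B$. Apply (F2) to each. Sorting and scanning the resulting vertices gives the hull $P$ of $X$. Count its lattice points by Pick's formula, and reject unless the count is $|X|$.

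Now $X$ is known to be closed, so by §III it is connected exactly when $|X|-E+F=1$. With $e_1,e_2$ the coordinate vectors, $E$ is the total number of lattice points in $P\cap(P-e_1)$ and in $P\cap(P-e_2)$. The number $F$ counts those in
$$P\cap(P-e_1)\cap(P-e_2)\cap(P-e_1-e_2).$$
Form these intersections by merging the boundary lists, cut them into trapezoids, and count by (F1). This too is affordable. Q.E.D.

**Remark.** The theorems of §§II, III, V and VII also hold for the predicate "$X$ is closed." The lower bounds used only nonempty connected figures. In the upper bounds one omits the Euler test and accepts the empty figure.

**Question.** The exponent $1/3$ is established here only for unrestricted depth and weights, and the stratified units have enormous weights. For Gamba machines our bounds leave the size between $|R|^{1/3}/\log|R|$ and $|R|\log|R|$, up to constants. Can a Gamba machine recognize convexity with fewer units than there are points?

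## BIBLIOGRAPHY

1. M. Minsky and S. Papert, *Linearly unrecognizable patterns*, Proc. Sympos. Appl. Math. **19**, Amer. Math. Soc., 1967.
2. M. Minsky and S. Papert, *Perceptrons*, M.I.T. Press, 1969.
3. C. E. Kim and A. Rosenfeld, *Digital straight lines and convexity of digital regions*, IEEE Trans. Pattern Anal. Mach. Intell. **4** (1982).
4. L. Crombez, G. D. da Fonseca and Y. Gérard, *Efficient algorithms to test digital convexity*, Proc. Discrete Geometry for Computer Imagery, 2019.
5. V. Jarník, *Über die Gitterpunkte auf konvexen Kurven*, Math. Z. **24** (1926).
6. N. Nisan, *The communication complexity of threshold gates*, Combinatorics, Paul Erdős is Eighty, Vol. 1, 1993.
7. B. Kalyanasundaram and G. Schnitger, *The probabilistic communication complexity of set intersection*, SIAM J. Discrete Math. **5** (1992).
8. C. K. Chow, *On the characterization of threshold functions*, Proc. Sympos. Switching Circuit Theory and Logical Design, 1961.
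9. R. Beigel, N. Reingold and D. Spielman, *PP is closed under intersection*, J. Comput. System Sci. **50** (1995).
10. D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J. **11** (1964).
11. A. I. Barvinok, *A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed*, Math. Oper. Res. **19** (1994).
12. J. A. De Loera, R. Hemmecke, M. Köppe and R. Weismantel, *Integer polynomial optimization in fixed dimension*, Math. Oper. Res. **31** (2006).
13. W. Harvey, *Computing two-dimensional integer hulls*, SIAM J. Comput. **28** (1999).
14. N. Pippenger and M. J. Fischer, *Relations among complexity measures*, J. ACM **26** (1979).
15. J. von zur Gathen and J. Gerhard, *Modern computer algebra*, Cambridge Univ. Press, 1999.
16. M. Morse and G. A. Hedlund, *Symbolic dynamics II. Sturmian trajectories*, Amer. J. Math. **62** (1940).
17. W. H. Kautz, *The realization of symmetric switching functions with linear-input logical elements*, IRE Trans. Electronic Computers **10** (1961).
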